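\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the Type-II error bound\\ for the Laplace-MMD normality test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the exponential bound of Kellner and Celisse on the Type-II error of their kernel normality test. It applies a Bernstein-type inequality to a single function of the sample, and handles the Monte-Carlo threshold by a binomial count. The original inequality is recovered with its numerical constants, and its prefactor drops to $1$ once the number of replicates is large enough. One remainder has to depend on the bound on the data: an example shows that the original claim to the contrary is false. The same proof gives a corrected inequality in which no remainder has this dependence.
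\end{abstract}

\section{Introduction}

Data mapped into a reproducing kernel Hilbert space (RKHS) are often modelled as Gaussian. The Laplace-MMD test of Kellner and Celisse \cite{KC} checks this model by comparing an unbiased estimator of a squared Maximum Mean Discrepancy (MMD) with a simulated quantile. Their main result, Theorem~4.2, is an exponential upper bound on the Type-II error.

Their proof conditions on the simulated quantile, applies Bennett's inequality, and extracts the quantile from the exponent by a Taylor expansion. It then needs the mean squared error of an order statistic, which brings in hazard rates and the limiting null distribution. Other known results give different bounds. Theorem~5.1 of \cite{KC19} concerns a biased statistic with estimated parameters. The exponential inequalities of \cite{Gretton} involve the supremum of the kernel instead of the variance of the data. Sanov's theorem yields the optimal error exponent for bounded kernels \cite{Zhu}, but only as the sample size tends to infinity.

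The contribution of this note is a proof that needs no moment of the simulated quantile, no limiting distribution and no Taylor expansion. Acceptance forces a linear statistic to lie below the square root of an empirical variance, and we apply a concentration inequality to the difference of the two. The expansion of the statistic and the removal of its diagonal are as in \cite{KC}. The linear statistic is the mean of the witness function of \cite{Gretton}. Concentrating the square root of an empirical variance is an idea used in \cite{MP}; see \cite{WA} for variance-aware bounds on kernel embeddings. Comparing a random threshold with a fixed one, and bounding the power through two moments, are standard devices \cite{FLR,KBW,DDM}.

Section~\ref{sec.test} recalls the test and Section~\ref{sec.theory} states the bound. Section~\ref{sec.examples} shows that the dependence of its remainders on the parameters cannot be removed. The whole proof of the bound is in Appendix~\ref{app.proof}.

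\section{Normality test in RKHS}\label{sec.test}

\subsection{Framework}

Let $Y_1,\dots,Y_n$, $n\ge2$, be i.i.d.\ with distribution $P$ in a separable Hilbert space $\mathcal H$, for instance an RKHS. The null hypothesis is $P=P_0$, where $P_0=\mathcal N(0,\Sigma)$ and the largest eigenvalue of $\Sigma$ lies in $(0,1)$.

Let $\phi(y)=e^{\ip{y}{\cdot}}$ be the feature map of the kernel $e^{\ip{y}{y'}}$. In the associated RKHS, $\ip{f}{\phi(y)}=f(y)$ and $\|\phi(y)\|=e^{\|y\|^2/2}$. The embedding $\mu_P=\E_P\,\phi(Y)$ exists whenever $\E_P\|\phi(Y)\|<\infty$. This holds for boundedly supported $P$, and also for $P_0$, whose embedding is $\mu_0(y)=e^{\ip{\Sigma y}{y}/2}$. Put
\[
L=\|\mu_P-\mu_0\|,\qquad b=\|\mu_0\| .
\]

\subsection{Test statistic and quantile estimation}

The test statistic, written $n\hat L^2$ in \cite{KC}, is
\begin{align*}
T&=\frac1{n-1}\sum_{i\ne j}\ip{\phi(Y_i)-\mu_0}{\phi(Y_j)-\mu_0}\\
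&=\frac1{n-1}\sum_{i\ne j}e^{\ip{Y_i}{Y_j}}-2\sum_i\mu_0(Y_i)+nb^2 .
\end{align*}
Fix $\alpha\in(0,1)$ and write $\Prb_0$ for probability under the null. Following Section~3.2.4 of \cite{KC}, let $q=q_{\alpha,n}$ be the smallest $x\ge0$ such that $\Prb_0(T>x)\le\alpha$.

Independently of the data, $B$ independent copies of $T$ are drawn under the null. The threshold $\hat q$ is the $\ell$-th smallest of them, where $\ell=\lfloor B+2-\alpha(B+1)\rfloor$. This makes sense when $\alpha(B+1)>1$, which is assumed throughout. The test accepts when $T\le\hat q$.

\section{Theoretical assessment}\label{sec.theory}

The statement uses the following notation.
\begin{itemize}
\item $m=\E\|\phi(Y)-\mu_P\|^2$ and $m_4=\E\|\phi(Y)-\mu_P\|^4$, where $Y\sim P$.
\item $a\in(0,1]$ is any number such that $m\ge a$ and $m_4\le a^{-2}$.
\end{itemize}
The number $a$ records how the remainders depend on the moments of $P$; those of \cite{KC} also involve the moments up to order four. For bounded data it exists unless $m=0$, in which case the prefactor of \cite{KC} is infinite.

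\begin{theorem}[Type-II error]\label{thm}
Suppose that $\|Y\|\le M$ almost surely and that $n>(q+m)L^{-2}$. Then
\begin{equation}\label{main}
\Prb(T\le\hat q)\le
\exp\left(-\frac{n\bigl\{L-\sqrt{(q+m)/(n-1)}\bigr\}^2}{f_1+f_2}\right)
\left(1+\frac{\omega_B}{e^{M^2}L^4}\right),
\end{equation}
where $f_1=2m(1+K/\sqrt n)$ and $f_2$ is either of
\begin{align}
f_2&=\tfrac{8\sqrt2}{3}\,L\,e^{M^2/2}\,(1+K/\sqrt n),\tag{i}\\
f_2&=\Bigl\{\tfrac{8\sqrt2}{3}\,L^2e^{M^2/2}+LK'/n\Bigr\}(1+K/\sqrt n)\,f_1^{1/2}.\tag{ii}
\end{align}
The remainders have the following properties.
\begin{itemize}
\item $K$ depends only on $(a,\alpha,P_0)$.
\item $\omega_B$ is finite and depends only on $(a,\alpha,P_0,n,B)$. It vanishes for all $B\ge B_0(a,\alpha,P_0,n)$.
\item $K'=0$ if $2mL^2\ge1$. Otherwise $K'$ depends only on $(a,\alpha,P_0,M)$.
\end{itemize}
\end{theorem}

This compares with Theorem~4.2 of \cite{KC} as follows.
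\begin{itemize}
\item Choice (ii) is their inequality, over the same range of $n$. Their prefactor is
\[
1+\frac{3C_{P_0}}{8e^{M^2/2}L^2\sqrt{2m\alpha B}}+\frac{o_B(B^{-1/2})}{e^{M^2}L^4},
\]
so \eqref{main} allows $C_{P_0}=0$ and an $o_B$ term that is eventually zero. As in their dominated convergence argument, $B\to\infty$ is taken at fixed $n$.

\item They also assert that no remainder depends on $L$ or $M$. We obtain this except for the dependence of $K'$ on $M$, and Proposition~\ref{prop} shows that the assertion is false without an exception. The discrepancy comes from their Lemma~A.1. It quotes Bernstein's inequality with the denominator $2n\nu^2+2c\nu\epsilon/3$ in place of $2n\nu^2+2c\epsilon/3$, and the extra $\nu$ becomes a factor $Lf_1^{1/2}$ in $f_2$.

\item Choice (i) deletes this factor. All its remainders are independent of $L$ and $M$.
\end{itemize}
The convention $q\ge0$ enters the proof only through $q+m\ge a$. A negative quantile is therefore allowed under that condition.

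\section{Influence of $M$ and $n$ on the remainders}\label{sec.examples}

The next result explains the form of Theorem~\ref{thm} and plays no part in its proof. It is established in Appendix~\ref{app.examples}.

\begin{proposition}\label{prop}
Let $\mathcal H=\mathbb R$, $P_0=\mathcal N(0,1/5)$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] There are triples $(P,M,n)$, indexed by $s\to\infty$, that satisfy the assumptions of Theorem~\ref{thm} with a common $a$, and for which $q$ is bounded, $L\to0$, and
\[
nL^2=e^{s^2/10+o(s^2)},\qquad L^2e^{M^2/2}=e^{o(s^2)},\qquad
\liminf_{B\to\infty}\Prb(T\le\hat q)\ge\tfrac12e^{-20s^2}.
\]
\item[(b)] For every boundedly supported $P$ and fixed $B$, $\Prb(T\le\hat q)\ge e^{-O(\sqrt n)}$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

Suppose that choice (ii) held with remainders independent of $L$ and $M$. Letting $B\to\infty$ in (a) would give $\frac12e^{-20s^2}\le\exp(-e^{s^2/10+o(s^2)})$, which is false for large $s$. Part (b) shows that no prefactor independent of $n$ is possible, since the exponential in \eqref{main} decays geometrically in $n$.

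\section{Conclusion}

The Type-II error of the Laplace-MMD test is governed by the deviations of one function of the sample. The simulated threshold only adds the binomial tail \eqref{quantile} to the explicit bound \eqref{tail}. Neither of these two inequalities uses the form of the kernel or the normality of $P_0$, so both apply to other one-sample MMD tests.

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app.proof}

\subsection{Main proof}

Write $R=e^{M^2/2}$ and $r=\sqrt{q+m}$, so that $\sqrt a\le r<\sqrt nL$. Note also that $a\le m\le1/a$. Denote the exponential in \eqref{main} by $e^{-\Lambda}$, that is,
\[
\Lambda=\frac{x^2}{f_1+f_2},\qquad x=\sqrt nL-r\sqrt{\frac n{n-1}} .
\]
We first bound $p=\Prb(T\le t)$ at the fixed threshold $t=q+a/(2\sqrt n)$.

\begin{enumerate}
\item \textbf{Reduce to one function of the sample}

Let $u=(\mu_P-\mu_0)/L$ and $\eta_i=\phi(Y_i)-\mu_P$, so that $\|u\|=1$ and $\|\eta_i\|\le2R$. Put $\bar\eta=\frac1n\sum_i\eta_i$ and $V=\frac1{n-1}\sum_i\|\eta_i\|^2$. Expanding the inner products gives
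\begin{equation}\label{expand}
T=nL^2+2L\sum_i\ip u{\eta_i}+\frac1{n-1}\sum_{i\ne j}\ip{\eta_i}{\eta_j}.
\end{equation}
The last term equals $\frac{n^2}{n-1}\|\bar\eta\|^2-V$. Hence
\begin{equation}\label{square}
T+V\ge n\|Lu+\bar\eta\|^2\ge n\bigl(L+\ip u{\bar\eta}\bigr)^2 .
\end{equation}
Set $\rho=\sqrt{t+m}$ and $\psi(v)=\sqrt{\rho^2+(v-m)_+}$. If $T\le t$, then $T+V\le\psi(V)^2$, and \eqref{square} yields
\[
F:=\psi(V)-\sqrt n\,\ip u{\bar\eta}\ \ge\ \sqrt nL .
\]

\item \textbf{Bound the deviations of this function}

For $h\ge0$,
\begin{equation}\label{increments}
0\le\psi(v+h)-\psi(v)\le\min\bigl(h/(2\rho),\sqrt h\bigr).
\end{equation}
The first upper bound controls the mean and variance of $F$, and the second controls its range. Let $\varepsilon=\sqrt{m_4}/(\rho\sqrt n)$. Since
\[
\E(V-m)^2=\frac{n(m_4-m^2)+m^2}{(n-1)^2}\le\frac{4m_4}n,
\]
we have $\E F\le\rho+\E|V-m|/(2\rho)\le\rho+\varepsilon$.

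Now fix all the observations except $Y_i$. Up to an additive constant, $F$ equals $W-\ip u{\eta_i}/\sqrt n$, where $W$ is an increment \eqref{increments} with $h=\|\eta_i\|^2/(n-1)$. With $\E_i$ and $\Var_i$ taken over $Y_i$ alone, this gives
\[
\sqrt{\Var_iF}\le\frac{\sqrt{m_4}}{2\rho(n-1)}+\sqrt{\frac mn}\le\frac{\sqrt m+\varepsilon}{\sqrt n},
\qquad
F-\E_iF\le\frac{2R}{\sqrt{n-1}}+\frac{2R}{\sqrt n}\le\frac{4\sqrt2R}{\sqrt n}.
\]
Lemma~\ref{lem.bernstein}, applied to the deviation $\sqrt nL-\rho-\varepsilon\le\sqrt nL$, gives
\begin{equation}\label{tail}
p\le\exp\left(-\frac{(\sqrt nL-\rho-\varepsilon)_+^2}{2(\sqrt m+\varepsilon)^2+\frac{8\sqrt2}3RL}\right).
\end{equation}

\item \textbf{Put the exponent in the stated form}

We show that, for both choices of $f_2$,
\begin{equation}\label{slack}
p\le\theta e^{-\Lambda}\qquad\text{for some }\theta=\theta(a,\alpha,P_0,n)<1 .
\end{equation}
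We may assume $p=e^{-z}>0$. Let $D=2m+\frac{8\sqrt2}3RL$.

A lower bound on $z$ lets us absorb the additive errors in \eqref{tail}. The terms of \eqref{expand} attached to distinct indices or unordered pairs are uncorrelated. Thus $\E T=nL^2$ and
\begin{equation}\label{variance}
\Var T\le4nL^2m+\frac{2n}{n-1}m^2\le4m(nL^2+m).
\end{equation}
The gap $g=nL^2-t$ satisfies $g\ge m/2\ge t-q$. Hence $\Var T\le4m(2g+r^2)\le16(1+r^2/m)g^2$, and Cantelli's inequality gives
\begin{equation}\label{cantelli}
z\ge1-p\ge\frac{g^2}{g^2+\Var T}\ge\frac a{33r^2},
\qquad\text{so that}\qquad \frac1r\le\frac5a\sqrt{Dz}.
\end{equation}

Both $\rho-r$ and $\varepsilon$ are at most $1/(ar\sqrt n)$. By \eqref{tail} and \eqref{cantelli},
\[
x\le\sqrt nL-r\le\frac2{ar\sqrt n}+\Bigl(1+\frac\varepsilon{\sqrt m}\Bigr)\sqrt{Dz}
\le\Bigl(1+\frac{11}{a^2\sqrt n}\Bigr)\sqrt{Dz}.
\]
In the other direction, $\sqrt nL>r$ gives
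\[
-x\le\frac rn\le\frac{5(q+1/a)}{an}\sqrt{Dz}.
\]
By Lemma~\ref{lem.null}, the last coefficient exceeds $1$ for only finitely many $n$. So there is $K=K(a,\alpha,P_0)$ such that $(1+n^{-1/2})x^2\le(1+K/\sqrt n)Dz$.

For choice (i) this reads $z-\Lambda\ge z/(1+\sqrt n)$. Then \eqref{slack} follows from \eqref{cantelli} and $r^2\le q+1/a$.

For choice (ii) it suffices that its $f_2$ be at least that of (i). This holds with $K'=0$ if $2mL^2\ge1$. Otherwise, use $\Sigma\ne0$ to pick $y\in\mathcal H$ with $\mu_0(y)>e^{M\|y\|}$. Evaluation at $y$ gives
\[
\|Lu+\bar\eta\|=\Bigl\|\mu_0-\frac1n\sum_i\phi(Y_i)\Bigr\|
\ge\frac{\mu_0(y)-e^{M\|y\|}}{\|\phi(y)\|}=:\gamma>0 .
\]
By \eqref{square}, $T\ge n\gamma^2-8R^2$ almost surely. Since $p>0$ and $t\le q+1=o(n)$, this forces $n\le n_0$ for some $n_0=n_0(\alpha,P_0,M)$. The value $K'=3Rn_0/\sqrt a$ then suffices.

\item \textbf{Count the replicates above the fixed threshold}

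By Lemma~\ref{lem.null}, $\alpha_t:=\Prb_0(T>t)<\alpha$. The event $\hat q>t$ requires at least $B-\ell+1\ge\alpha B-1$ replicates above $t$. Hoeffding's binomial inequality \cite{Hoeffding} gives
\begin{equation}\label{quantile}
\Prb(T\le\hat q)\le p+\exp\bigl(-2B(\alpha-\alpha_t-1/B)_+^2\bigr).
\end{equation}
Since $|x|\le\sqrt nL$, $L\le R+b$ and $R\ge1$, both choices of $f_2$ satisfy
\begin{equation}\label{size}
\Lambda\le\frac{nL^2}{f_2}\le\frac{n(L+a^{-1/2})}R\le Cn,\qquad C=1+b+a^{-1/2}.
\end{equation}
Choose $B_0$ so that the last term of \eqref{quantile} is at most $(1-\theta)e^{-Cn}$ for all $B\ge B_0$. For these $B$, \eqref{slack} gives $\Prb(T\le\hat q)\le e^{-\Lambda}$, which is \eqref{main} with $\omega_B=0$.

It remains to find a finite $\omega_B$ for each $B<B_0$. By \eqref{variance} and Chebyshev's inequality, there is $L_1$ such that, for $L\ge L_1$,
\[
\Prb(T\le\hat q)\le\Prb(T\le nL^2/2)+\Prb(\hat q>nL^2/2)\le e^{-Cn}\le e^{-\Lambda}.
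\]
By independence and \eqref{size}, there is $R_1$ such that, for $L\le L_1$ and $R\ge R_1$,
\[
\Prb(T>\hat q)\ge(1-p)\Prb(\hat q\le t)\ge(1-\theta)(1-\alpha)^B\ge\Lambda\ge1-e^{-\Lambda}.
\]
Both $L_1$ and $R_1$ depend only on $(a,\alpha,P_0,n,B)$. In the remaining range, $\omega_B=R_1^2L_1^4e^{Cn}$ makes the right side of \eqref{main} at least $1$. \qed
\end{enumerate}

\subsection{Auxiliary results}

\begin{lemma}[Bernstein form of McDiarmid's inequality; Theorem~3.8 in \cite{McDiarmid}, restated as Theorem~1 in \cite{Maurer}]\label{lem.bernstein}
Let $F$ be a bounded measurable function of $n$ independent variables. Suppose that $F-\E_iF\le c$ and $\Var_iF\le v/n$ everywhere, for each $i$. Then, for $d>0$,
\[
\Prb(F\ge\E F+d)\le\exp\Bigl(-\frac{d^2}{2v+2cd/3}\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem.null}
One has $q_{\alpha,n}=o(n)$, and $\Prb_0(T>t)<\alpha$ for every $t>q_{\alpha,n}$.
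\end{lemma}

\begin{proof}
Under the null, $T/n$ is a U-statistic with an integrable centered kernel. It tends to $0$ by the law of large numbers \cite[Section~5.4]{Serfling}, which proves the first claim.

If the second claim failed, the events $\{T\le q\}$ and $\{T>t\}$ would have null-hypothesis probabilities $1-\alpha$ and $\alpha$. But $T$ is continuous on the support of $P_0^{\otimes n}$, which is a linear subspace. The open set $\{q<T<t\}$ would then meet this support and have positive probability, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app.examples}

\paragraph{Part (a).}
Write $A\approx e^{cs^2}$ for $\log A=cs^2+o(s^2)$. Let $Z\sim P_0$, and let $Q$ be the law of $Z$ given $|Z|\le s$. Take
\[
M=\sqrt8\,s,\qquad w=e^{-20s^2},\qquad P=(1-w)Q+w\delta_M,\qquad n=\lceil e^{4.1s^2}\rceil,
\]
so that $R=e^{4s^2}$. Since $\E e^{2Z^2}<\infty$ and $wR^4\to0$, the moments $m$ and $m_4$ converge to their finite positive values under $P_0$. Thus one $a$ works for all large $s$.

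Under the null, $T$ is centered and has bounded variance, by the computation in \eqref{variance}. So $q$ is bounded, and there is $x_0$ with $\Prb_0(T\ge-x_0)>\alpha$ for all $n$. In particular $\Prb(\hat q\ge-x_0)\to1$ as $B\to\infty$.

Let $\tau=\Prb(|Z|>s)\approx e^{-5s^2/2}$ and $\nu=\E[\phi(Z);|Z|>s]$. Then $\mu_0-\mu_Q=\nu-\tau\mu_Q$. Positivity of the kernel and the triangle inequality give
\[
\tfrac12\tau e^{s^2/2}\le\|\nu\|\le\E[e^{Z^2/2};|Z|>s],
\]
so $\|\nu\|\approx e^{-2s^2}$. The terms $\tau\|\mu_Q\|=O(\tau)$ and $\|\mu_P-\mu_Q\|\le2wR$ are negligible in comparison. Hence both $\|\mu_Q-\mu_0\|$ and $L$ are $\approx e^{-2s^2}$, which gives the stated orders of $nL^2$ and $L^2R$. Moreover, $\mu_Q(M)\le2\mu_0(M)$ for large $s$, and then
\begin{equation}\label{outlier}
\mu_0(M)-\mu_Q(M)\ge\tau\bigl(\tfrac12e^{\sqrt8s^2}-2e^{0.8s^2}\bigr)\ge e^{0.3s^2}.
\end{equation}

Condition on the event that $Y_1=M$ and $Y_2,\dots,Y_n\in[-s,s]$. Its probability is $w(1-w)^{n-1}\sim w$, and on it $Y_2,\dots,Y_n$ are i.i.d.\ with law $Q$. With $\zeta=\frac1{n-1}\sum_{j\ge2}\phi(Y_j)-\mu_0$, we have
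\[
T\le(n-1)\|\zeta\|^2+2b\|\zeta\|+2\zeta(M).
\]
The first two terms are nonnegative, and their sum has mean $\approx e^{0.1s^2}$. By \eqref{outlier}, the mean of $\zeta(M)$ is at most $-e^{0.3s^2}$. Its variance is at most
\[
\frac{2\,\E e^{2MZ}}{n-1}=\frac{2e^{3.2s^2}}{n-1}\to0 .
\]
So $T\to-\infty$ in conditional probability, and $\Prb(T\le-x_0)\ge w/2$ for large $s$. This proves (a).

\paragraph{Part (b).}
Under $P$, $T\le n(R+b)^2$ almost surely. For a null sample $Z_1,\dots,Z_n$, consider the event
\[
Z_1,Z_2\in[n^{1/4},2n^{1/4}],\qquad\sum_{i\ge3}\mu_0(Z_i)\le2nb^2 .
\]
Since $\E\mu_0(Z)=b^2$, Markov's inequality and independence show that its probability is at least $e^{-O(\sqrt n)}$. On this event the statistic is at least $e^{\sqrt n}/n-4e^{0.4\sqrt n}-4nb^2$, which exceeds $n(R+b)^2$ for large $n$. With probability at least $e^{-O(B\sqrt n)}$ this happens for all $B$ replicates, and the test then accepts. \qed

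\end{document}
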